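# The role of collapsibility in minimax estimation for case-control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric mean of the conditional odds ratio is a natural summary of a case-control study. We ask how accurately such a summary can be estimated, and how the answer depends on the design. We consider a finite-valued response whose conditional law depends analytically on Hölder nuisance functions, with a covariate density on $[0,1]^d$ that is only assumed bounded above and below. The target is the average of any analytic function of the nuisances. We define its order of collapsibility $\kappa$, which measures how much is lost by pooling similar strata. We assume a constant rank condition, and that each nuisance function has an orthogonal score matching its smoothness. The minimax error is then of order $n^{-1/2}$ if $\kappa\ge d/2$, and equals $n^{-\kappa/d}\exp\{-(c+o(1))\sqrt{\log n}\}$ otherwise, with $c$ explicit. We compute $\kappa$ for exactly matched sets of $K$ cases and $M$ controls, when the smoothness $\beta$ of the odds ratio is at least the smoothness $\alpha$ of the exposure odds among controls. The geometric, arithmetic and harmonic means all have the same order. With one case per set, they are $\sqrt n$-estimable exactly when $\beta\ge d/4$ and $\beta+M\alpha\ge d/2$.

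## 1 Introduction

Case-control studies identify the conditional odds ratio even when the outcome rate is unknown (Cornfield, 1951). When this ratio varies with covariates, one wants to report a summary. Coston and Kennedy (2022) propose the geometric mean, and show that the odds ratio is collapsible when risks are also aggregated geometrically. Jun and Lee (2023) study the same quantity on the log scale. Both give efficient estimators when the nuisance functions are estimated faster than $n^{-1/4}$, which over Hölder classes requires smoothness above $d/2$. Jin and Syrgkanis (2025) show that such first-order estimators are optimal given only black-box nuisance estimates.

This leaves open what smoothness makes possible, and what design makes possible. Investigators can choose how many cases and controls to place in each matched set. In the classical analysis that choice affects a constant in the variance (Ury, 1975). We show that it also affects the rate of convergence.

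Minimax rates for smooth integral functionals of a single function go back to Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996). Robins et al. (2008, 2009) treat doubly robust functionals with a sufficiently smooth covariate density. Liu et al. (2017) remove the density smoothness in the $\sqrt n$ regime. Recent work treats rough densities below that regime, for a constant variance (Aronow and Lopatto, 2026), the expected conditional covariance (Park, 2026), and a conditional effect (Hou and Li, 2026). In these problems the leading bias is quadratic. Separately, Waterman and Lindsay (1996), Mackey et al. (2018), and Bonhomme et al. (2024) construct scores whose bias has higher order, and obtain sufficient conditions for inference.

Our work gives matching upper and lower bounds for every analytic summary of a finite-valued analytic model, under the two regularity assumptions of Section 4. The nuisance functions may have different smoothness, and the leading bias may have any degree. The rate is determined by one number, the order of collapsibility. We define it and compute it for exactly matched designs in Section 4. Section 5 gives the minimax rates, Section 6 the estimator, and Section 7 confidence intervals.

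Several tools are borrowed. Multiresolution U-statistics and expansions of inverse Gram matrices come from the functional estimation literature above. Pairing polynomial approximation with moment-matching priors follows Lepski et al. (1999) and Wu and Yang (2016). Priors that randomize the covariate distribution appear in Zeng et al. (2024) and Aronow and Lopatto (2026), whose lower bound already contains a factor $e^{-C\sqrt{\log n}}$. We claim no priority for the bilinear special case of our rate. To our knowledge, the general characterization and the formula for matched designs are new.

## 2 Problem setting

We observe $n$ independent copies of $(X,Z)\sim Q$, where $X\in[0,1]^d$ has density $g$ and $Z$ takes values in a finite set $\mathcal Z$. We assume
$$Q(Z=z\mid X=x)=p_z(\eta(x)).$$
The known probabilities $p_z$ are positive and real analytic on a connected open set $\Omega\subset\mathbb R^r$. The unknown function $\eta$ takes values in a compact box $H\subset\Omega$ with nonempty interior, on which $p=(p_z)$ is one-to-one.

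Fix $s_1,\dots,s_r>0$, $C_0>0$ and $0<g_-<1<g_+$. The model $\mathcal Q$ contains all such laws for which $g_-\le g\le g_+$ and each $\eta_l$ is $s_l$-smooth. This means that its derivatives of orders $1,\dots,\lceil s_l\rceil-1$ are bounded by $C_0$, and that those of order $\lceil s_l\rceil-1$ are Hölder with exponent $s_l-\lceil s_l\rceil+1$ and constant $C_0$.

For an analytic $f:\Omega\to\mathbb R$, the target and the minimax risk are
$$T(Q)=\mathbb E_Q[f(\eta(X))],\qquad R_n=\inf_{\hat T}\sup_{Q\in\mathcal Q}\big\{\mathbb E_Q(\hat T-T(Q))^2\big\}^{1/2}.$$
Let $V=\operatorname{span}\{p_z\}$. If $f\in V$, a sample average is unbiased for $T$, so we assume $f\notin V$.

Our two applications have a binary exposure $A$ and a binary outcome $Y$.

**Definition 2.1 (Unmatched design).** Here $Z=(A,Y)$, $\eta=(\theta,b,b')$ and
$$p_{a,y}\propto\exp(\theta ay+ba+b'y).$$
Thus $\theta$ is the conditional log odds ratio, $b$ is the log odds of exposure among controls, and $b'$ is the sampled log odds of the outcome among the unexposed. Their smoothness is $(\beta,\alpha,\alpha')$.

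This is Bernoulli case-control sampling, with the sampled outcome rate left unspecified.

**Definition 2.2 ($K{:}M$ matched design).** Each observation is a set of $K\ge1$ cases and $M\ge1$ controls sharing the covariate value $X$. Given $X$, the numbers exposed are independent, with
$$Z_1\sim\mathrm{Bin}(K,e_1),\quad Z_0\sim\mathrm{Bin}(M,e_0),\qquad e_1=\operatorname{expit}(\theta+b),\quad e_0=\operatorname{expit}(b).$$
Here $Z=(Z_1,Z_0)$, and $\eta=(\theta,b)$ has smoothness $(\beta,\alpha)$.

**Miscellaneous notation.** A multi-index $m$ has degree $|m|=\sum_l m_l$ and *weight* $m\cdot s=\sum_l m_ls_l$. We write $|y|^m=\prod_l|y_l|^{m_l}$, and $u\circ y$ for the coordinatewise product. Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$ or $Q$. Sample averages are denoted by $Q_n$.

## 3 Identifiability

Under consistency, ignorability and overlap, $e^{\theta(x)}$ is the conditional causal odds ratio. Let $\rho$ be the unknown population outcome rate. Coston and Kennedy (2022) write the geometric odds ratio as
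$$\log\gamma(\rho)=\rho\psi_1+(1-\rho)\psi_0,\qquad \psi_y=\mathbb E[\theta(X)\mid Y=y].\tag{1}$$

In the unmatched design, $Q(Y=y)\psi_y$ is the target for $f_y=\theta\,(p_{0,y}+p_{1,y})$. In the matched design, the target for $f=\theta$ is $\psi_1$ if the covariate values are drawn from cases, and $\psi_0$ if they are drawn from controls. The choices $f=e^{\theta}$ and $f=e^{-\theta}$ correspond to arithmetic and harmonic aggregation.

## 4 On collapsibility

With $n$ observations, strata much narrower than $n^{-1/d}$ are mostly empty, so some pooling is unavoidable. Across a cube of side $h$, the function $\eta_l$ varies on the scale $h^{s_l}$ around a polynomial trend. We ask how well the pooled distribution of $Z$ determines the average of $f$ under this much heterogeneity.

**Definition 4.1 (Collapsibility gap).** Let $\Delta(h)$ be the supremum of $|\int f\,d\Pi-\int f\,d\Pi'|$ over probability measures $\Pi,\Pi'$ that satisfy $\int p\,d\Pi=\int p\,d\Pi'$ and are supported in a common sub-box of $H$ with sides $h^{s_1},\dots,h^{s_r}$.

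The summary may use any aggregation, but the probabilities are pooled arithmetically, because that is what happens when data from several strata are combined. The gap can be computed from derivatives.

**Definition 4.2 (Order of collapsibility).** An *obstruction* is a finite sum $\mathcal Lv=\sum_m c_m\partial^mv(\eta_0)$, with $\eta_0$ interior to $H$, such that $\mathcal Lp_z=0$ for all $z$ and $\mathcal Lf\ne0$. Its weight is $\max\{m\cdot s:c_m\neq0\}$. The *order of collapsibility* $\kappa$ is the least weight of an obstruction.

Obstructions exist, because finitely many derivatives at a point determine an element of the analytic space $V+\mathbb Rf$.

**Example.** Let $Z\sim\mathrm{Bin}(K,\eta)$ and $f=\operatorname{logit}$. Then $V$ consists of the polynomials of degree at most $K$. The first obstruction is the derivative of order $K+1$, so $\kappa=(K+1)s$.

The dual object is a weighted version of a higher-order orthogonal score.

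**Definition 4.3 (Score).** A *score of order $t$* for $f$ is a collection of smooth functions $\phi(z;\cdot)$ on $\Omega$ whose bias
$$B(\eta,\bar\eta)=\sum_zp_z(\eta)\phi(z;\bar\eta)-f(\eta)$$
satisfies $\partial_\eta^mB=0$ at $\eta=\bar\eta$ whenever $|m|\le1$ or $m\cdot s<t$.

By Taylor's theorem, for $\eta,\bar\eta$ in a neighborhood of $H$,
$$|B(\eta,\bar\eta)|\lesssim\sum_m|\eta-\bar\eta|^m,\tag{2}$$
where the sum is over finitely many $m$ with $|m|\ge2$ and $m\cdot s\ge t$.

**Assumption 4.1 (Local recovery).** Each coordinate function $\eta\mapsto\eta_l$ has a score $\phi_l$ of order $s_l$.

**Assumption 4.2 (Constant rank).** For each $t$, the matrix $A_t(\eta)=(\partial^mp_z(\eta))_{m\cdot s<t,\,z\in\mathcal Z}$ has constant rank on $\Omega$.

Neither assumption involves $f$. Assumption 4.1 holds whenever the Fisher information is nonsingular and $\max_l s_l\le2\min_l s_l$, since only conditions with $|m|\le1$ then remain. It also holds for coordinate $l$, at any smoothness, if some smooth estimating function $U(Z;\bar\eta)$ satisfies
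$$\mathbb E_\eta U(Z;\bar\eta)=(\eta_l-\bar\eta_l)\,v(\eta,\bar\eta),\qquad v\text{ smooth and positive}.\tag{3}$$
In that case take $\phi_l=\bar\eta_l+U/v(\bar\eta,\bar\eta)$.

Assumption 4.2 always holds locally off a closed nowhere dense set, by analyticity of the minors. It holds everywhere for exponential families in their natural parameters (Appendix 9.2), which include both of our designs.

**Proposition 4.1.** Under Assumptions 4.1–4.2, $f$ has a score of order $\kappa$, and $\Delta(h)\asymp h^\kappa$ as $h\to0$.

**Theorem 4.1.** The $K{:}M$ matched design satisfies Assumptions 4.1–4.2. Suppose $\beta\ge\alpha$, and let $f=F(\theta)$ for a nonconstant analytic $F$. With $J=\min(K,M)$, the order of collapsibility is
$$\kappa_{K,M}=\min\big\{\beta+(K+M-1)\alpha,\ \ J\beta+(|K-M|+1)\alpha,\ \ (J+1)\beta\big\}.\tag{4}$$

The proofs are given in Appendices 9.1 and 9.2. The function $F$ does not appear in (4). By this measure, the geometric mean is exactly as collapsible as the arithmetic mean, and the order is raised by changing the design.

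## 5 Minimax rates

For $\kappa<d/2$, define
$$c_\kappa=2\sqrt{\tau\,\frac\kappa d\Big(1-\frac{2\kappa}d\Big)},\qquad \tau=\log\frac{\sqrt{g_+}+\sqrt{g_-}}{\sqrt{g_+}-\sqrt{g_-}}.$$

**Theorem 5.1.** Under Assumptions 4.1–4.2, a summary with order of collapsibility $\kappa$ has
$$
\begin{cases}
R_n\asymp n^{-1/2},&\kappa\ge d/2,\\[2pt]
R_n=n^{-\kappa/d}\exp\big\{-(c_\kappa+o(1))\sqrt{\log n}\big\},&\kappa<d/2.
\end{cases}\tag{5}
$$

*Proof.* The upper bounds follow from Proposition 4.1 and Theorem 6.1. The lower bound for $\kappa<d/2$ is Theorem 5.2. For the bound $R_n\gtrsim n^{-1/2}$, take $g=1$ and two constant values of $\eta$ at distance of order $n^{-1/2}$, in a direction where $f$ has nonzero derivative. Le Cam's two-point argument then applies. ∎

Up to the subpolynomial factor, the risk is $n^{-1/2}+\Delta(n^{-1/d})$. This is the sampling error plus the collapsibility gap at the spacing of the data.

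The lower bound needs neither assumption.

**Theorem 5.2.** Suppose $f$ has an obstruction of weight $\kappa<d/2$. For every $c>c_\kappa$ and large $n$,
$$R_n\gtrsim n^{-\kappa/d}e^{-c\sqrt{\log n}}.$$
Even if $g\equiv1$ is known, the minimax risk is $\gtrsim n^{-2\kappa/(2\kappa+d)}$, so the rate $n^{-1/2}$ remains unattainable.

The proof is given in Appendix 9.3. Theorems 4.1 and 5.1 together give the rates for matched studies.

**Corollary 5.1 (Matched design).** If $\beta\ge\alpha$ and $F$ is nonconstant and analytic, the minimax risk for $\mathbb E[F(\theta(X))]$ from $n$ matched sets satisfies (5) with $\kappa=\kappa_{K,M}$.

This has three consequences for design.

1. With one case per set, $\kappa=\min(\beta+M\alpha,2\beta)$. Each additional control adds $\alpha$ to the order until it reaches $2\beta$. The rate $n^{-1/2}$ is attainable exactly when $\beta\ge d/4$ and $M\ge(d/2-\beta)/\alpha$.
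2. If $\alpha=\beta$, then $\kappa=(\min(K,M)+1)\beta$. Controls beyond the number of cases do not improve the exponent.
3. For any $\beta\ge\alpha>0$, sets of a fixed size with $K=M\ge d/(2\alpha)-1$ give the rate $n^{-1/2}$.

We also obtain the rate in the setting of Coston and Kennedy (2022).

**Corollary 5.2 (Unmatched design).** Suppose $\beta\le\alpha+\alpha'$, and fix $0\le\underline\rho<\overline\rho\le1$. Under the loss $\sup_{\rho\in[\underline\rho,\overline\rho]}|\log\hat\gamma(\rho)-\log\gamma(\rho)|$, the minimax root mean squared risk satisfies (5) with
$$\kappa=\min(\alpha,\beta)+\min(\alpha',\beta).$$

The proof is given in Appendix 9.5.

## 6 Estimation

Suppose Assumption 4.1 holds and $\phi$ is a score of order $\kappa$ for $f$. The idea is to evaluate $\phi$ at a population local polynomial fit of $\eta$, approximate the resulting functional by a polynomial in $Q$, and estimate that polynomial without bias. At level $j$ we use the $k_j=2^{jd}$ dyadic cubes of side $h_j=2^{-j}$.

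**Step 1: pilot.** Set aside $\lfloor\sqrt n\rfloor$ observations, and choose $j_0$ with $k_{j_0}\asymp n^{1/4}$. On each cube of level $j_0$, choose $\tilde\eta\in H$ to minimize the distance between $p(\tilde\eta)$ and the empirical frequencies of $Z$. Let $\tilde\phi$ and $\tilde\phi_l$ be the Taylor polynomials of the scores about $\tilde\eta$, of a fixed large degree $D$.

**Step 2: local fits.** Let $S$ be a cube of level $j\ge j_0$. Let $w$ be a basis of the polynomials of degree less than $\max_l s_l$, orthonormal for the uniform probability on $S$. For a measure $\nu$ on $S\times\mathcal Z$, put $\Gamma=\int ww^\top d\nu$ and $\eta^{(0)}=\tilde\eta$, and define
$$\eta_l^{(i+1)}(x)=w(x)^\top\Gamma^{-1}\!\int w(x')\,\tilde\phi_l(z;\eta^{(i)}(x'))\,d\nu(x',z),\qquad T_S(\nu)=\int\tilde\phi(z;\eta^{(D)}(x))\,d\nu.$$
With $\nu_S=k_jQ|_{S\times\mathcal Z}$, set $T^{(j)}=k_j^{-1}\sum_ST_S(\nu_S)$.

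**Step 3: telescoping.** For a finest level $j_1$, write
$$T^{(j_1)}=T^{(j_0)}+\sum_{j=j_0}^{j_1-1}\big(T^{(j+1)}-T^{(j)}\big).\tag{6}$$
Each term has the form $k_j^{-1}\sum_S\Phi_S(\nu_S)$. For the first term, $\Phi_S=T_S$. For an increment,
$$\Phi_S(\nu)=2^{-d}\sum_{S'}T_{S'}(2^d\nu|_{S'})-T_S(\nu),$$
where $S'$ ranges over the children of $S$.

**Step 4: unbiased estimation.** A *polynomial functional* of degree $L$ has the form $\sum_{i\le L}\int a_i\,d\nu^{\otimes i}$ with bounded kernels $a_i$. Replace each $\Phi_S$ by the polynomial functional $\Phi_S^{L_j}$ of Lemma 9.2. Estimate it by U-statistics of the remaining observations. The estimator $\hat T$ is the total, truncated to $[\min_Hf-1,\max_Hf+1]$.

**Theorem 6.1.** Suppose Assumption 4.1 holds and $f$ has a score $\phi$ of order $\kappa>0$. In each case below, $D$, $j_1$ and $(L_j)$ can be chosen so that the conclusion holds uniformly over $\mathcal Q$.

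(a) If $\kappa\ge d/2$, the root mean squared error of $\hat T$ is $\lesssim n^{-1/2}$.

(b) If $\kappa<d/2$ and $c<c_\kappa$, it is $\lesssim n^{-\kappa/d}e^{-c\sqrt{\log n}}$.

(c) If $\kappa>d/2$, then $\hat T-T=(Q_n-Q)\phi(Z;\eta(X))+o_P(n^{-1/2})$.

The proof is given in Appendix 9.4. It relies on the approximation error in Step 4 being relative to the size of each increment, which is already of order $h_j^\kappa$.

## 7 Inference

**Proposition 7.1.** Assume the conditions of Theorem 6.1(c), and that $\sigma^2=\operatorname{var}\,\phi(Z;\eta(X))>0$. Let $\hat\sigma^2$ be the sample variance of $\phi(Z;\tilde\eta(X))$. Then $\hat T\pm z_{1-\delta/2}\,\hat\sigma/\sqrt n$ has asymptotic coverage $1-\delta$.

*Proof.* The pilot is uniformly consistent by (10) below, so $\hat\sigma\to\sigma$ in probability. Apply Theorem 6.1(c), the central limit theorem and Slutsky's theorem. ∎

By (1), $\log\gamma(\rho)$ is affine in $\rho$. Intervals at $\underline\rho$ and $\overline\rho$, obtained by the delta method, can therefore be combined as in Coston and Kennedy (2022). We do not claim that $\sigma^2$ is the smallest possible variance in matched designs.

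## 8 Conclusion

Under local recovery and constant rank, the order of collapsibility determines the minimax rate of every analytic summary in our model, up to a factor $e^{o(\sqrt{\log n})}$. For averages of a function of the odds ratio in matched studies with $\beta\ge\alpha$, the order depends on the design and not on the aggregation method.

Our matched results assume exact matching. The estimator requires the smoothness and density bounds, and is not designed for fast computation. We have not determined the rate when Assumption 4.1 fails, nor the exact rate below the $\sqrt n$ threshold when the covariate density is known.

## 9 Appendix

### 9.1 Proof of Proposition 4.1

We first record a finite difference formula. Fix $D$ and $|m|\le D$. Monomials are linearly independent, so there is a finitely supported signed measure $\sigma_m$ on $[0,1]^r$ with $\int u^{m'}d\sigma_m=m!\,\mathbb I\{m'=m\}$ for all $|m'|\le D$. For small $y$, Taylor's theorem gives
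$$\int v(\eta_0+u\circ y)\,d\sigma_m(u)=y^m\partial^mv(\eta_0)+O\big(\|v\|_{C^{D+1}}\|y\|^{D+1}\big),\tag{7}$$
where the norm is taken over a fixed neighborhood of $\eta_0$.

*The score.* No obstruction has weight below $\kappa$. Hence, on the interior of $H$, the vector $\mathbf f=(\partial^mf)_{m\cdot s<\kappa}$ lies in the column space of $A_\kappa$. Constant rank makes the pseudoinverse $A_\kappa^+$ analytic. Thus $\phi^0=A_\kappa^+\mathbf f$ solves $A_\kappa\phi^0=\mathbf f$ on the interior of $H$, and by analyticity on all of $\Omega$.

Let $a_l(\bar\eta)$ be the derivative in $\eta_l$ of the bias of $\phi^0$, evaluated at $\eta=\bar\eta$. It vanishes unless $s_l\ge\kappa$. Therefore $\phi=\phi^0-\sum_la_l(\phi_l-\bar\eta_l)$ retains all conditions of weight below $\kappa$, and also satisfies the first-order conditions. It is a score of order $\kappa$.

*Upper bound on the gap.* Take $\bar\eta$ in the box supporting $\Pi$ and $\Pi'$. By (2),
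$$\int f\,d(\Pi-\Pi')=-\int B(\cdot,\bar\eta)\,d(\Pi-\Pi')=O(h^\kappa).$$

*Lower bound on the gap.* Let $\mathcal L$ be an obstruction of weight $\kappa$ at $\eta_0$. Let $\|\cdot\|_h$ be the supremum norm on $\eta_0+\prod_l[0,h^{s_l}]$. For some $N$, $\|v\|_*=\max_{|m|\le N}|\partial^mv(\eta_0)|$ is a norm on $V$. Applying (7) with $y_l=h^{s_l}$ and $D$ large gives
$$\|v\|_*\lesssim h^{-N\max_l s_l}\|v\|_h\qquad\text{for } v\in V \text{ and small } h.$$
Let $v\in V$ minimize $\|f-v\|_h$, so that $\|v\|_h\le2\|f\|_h$. Apply (7) to $f-v$, with $(D+1)\min_l s_l>\kappa+N\max_l s_l$. This gives
$$h^\kappa|\mathcal Lf|=h^\kappa|\mathcal L(f-v)|\lesssim\|f-v\|_h+o(h^\kappa).$$
By the Hahn–Banach and Riesz theorems, some signed measure on the box has total variation one, annihilates $V$, and integrates $f$ to $\|f-v\|_h\gtrsim h^\kappa$. Its total mass is zero because $1\in V$. Its normalized positive and negative parts serve as $\Pi$ and $\Pi'$. ∎

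### 9.2 Proof of Theorem 4.1

*Exponential families.* Suppose $p_z=a_ze^{\eta\cdot\mathsf t(z)}/\mathcal N(\eta)$. By the Leibniz rule, the differential functionals at $\eta_0$ of weight at most $t$ are exactly
$$v\mapsto\Lambda(\partial)(\mathcal Nv)(\eta_0),$$
where $\Lambda$ is a polynomial whose monomials have weight at most $t$. Such a functional annihilates $V$ if and only if $\Lambda(\mathsf t(z))=0$ for every $z$.

Similarly, $A_t$ has the same row space as $(\mathsf t(z)^m a_ze^{\eta\cdot\mathsf t(z)})_{m\cdot s<t,\,z}$. The rank of this matrix does not depend on $\eta$, which gives Assumption 4.2.

*Local recovery.* The function $Z_0-M\operatorname{expit}(\bar b)$ satisfies (3) for $b$. The estimating function of Mantel and Haenszel (1959),
$$Z_1(M-Z_0)-e^{\bar\theta}Z_0(K-Z_1),$$
has mean $KMe_0(1-e_1)(e^\theta-e^{\bar\theta})$, so it satisfies (3) for $\theta$.

*Reduction to polynomials.* The sufficient statistic $(u,t)=(Z_1,Z_1+Z_0)$ ranges over the integer grid
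$$\mathcal G=\{(u,t):0\le u\le K,\ 0\le t-u\le M\}.$$
The variables $u$ and $t$ have weights $\beta$ and $\alpha$. Write $\mathcal N=\sum_te^{tb}\mathcal N_t(\theta)$, where $\mathcal N_t=\sum_u\binom Ku\binom M{t-u}e^{u\theta}$. Then
$$\Lambda(\partial)(\mathcal NF)=\sum_{t=0}^{K+M}e^{tb}\,\Lambda(\partial_\theta,t)(\mathcal N_tF).$$
So a polynomial $\Lambda$ vanishing on $\mathcal G$ gives an obstruction at some interior point of $H$ unless
$$\Lambda(\partial_\theta,t)(\mathcal N_tF)\equiv0\quad\text{for all }t=0,\dots,K+M.\tag{8}$$

*No obstruction has weight below $\kappa_{K,M}$.* Let $\Lambda$ vanish on $\mathcal G$ and have degree $j$ in $u$. If $j=0$, then (8) holds. If $j>J$, the weight is at least $(J+1)\beta$.

Suppose $1\le j\le J$. Each line $t=j,\dots,K+M-j$ contains at least $j+1$ points of $\mathcal G$, so $\Lambda$ vanishes on the whole line. The coefficient of $u^j$ is thus a nonzero polynomial in $t$ with at least $K+M+1-2j$ roots. The weight is therefore at least
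$$j\beta+(K+M+1-2j)\alpha.$$
This is linear in $j$, and its values at $j=1$ and $j=J$ are the first two terms of (4).

*The third term is attained.* If $J=K$, take $\Lambda=\prod_{i=0}^K(u-i)$. Then (8) at $t=0$ and $t=K+M$ would make both $F$ and $e^{K\theta}F$ polynomials of degree at most $K$ in $e^\theta$. This forces $F$ to be constant.

If $J=M$, take $\Lambda=\prod_{i=0}^M(t-u-i)$. The same two values of $t$ would make $F$ a polynomial in $e^{-\theta}$ and also a polynomial in $e^\theta$, hence constant. In both cases the weight is $(J+1)\beta$, since $\beta\ge\alpha$.

*The first two terms are attained.* For $1\le j\le J$, with $(x)_i$ the falling factorial, let
$$\mathcal K_j(z_1,z_0)=\sum_{i=0}^j(-1)^i\binom ji\frac{(z_1)_i}{(K)_i}\frac{(z_0)_{j-i}}{(M)_{j-i}}.$$
This is unbiased for $(e_0-e_1)^j$, and it vanishes at sample points with $z_1+z_0<j$. Completeness of the binomial family gives $\mathcal K_j(K-z_1,M-z_0)=(-1)^j\mathcal K_j(z_1,z_0)$ at all sample points. So it also vanishes at those with $z_1+z_0>K+M-j$. Hence
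$$\Lambda(u,t)=\mathcal K_j(u,t-u)\prod_{i=j}^{K+M-j}(t-i)$$
vanishes on $\mathcal G$. The coefficient of $u^j$ in $\mathcal K_j(u,t-u)$ is a sum of nonzero terms of sign $(-1)^j$. Since $\beta\ge\alpha$, the weight of $\Lambda$ is $j\beta+(K+M+1-2j)\alpha$.

Suppose (8) held. At $t=0$, it is a nontrivial linear differential equation with constant coefficients, so $F$ extends to an entire function. At $t=j-1$, the roots of $\Lambda(\cdot,t)$ are exactly $0,\dots,j-1$. So $\mathcal N_{j-1}F$ is a polynomial of degree at most $j-1$ in $e^\theta$. But $\mathcal N_{j-1}$ is a polynomial in $e^\theta$ of degree exactly $j-1$, with nonzero constant term. The quotient can be entire only if it is constant, a contradiction. ∎

### 9.3 Proof of Theorem 5.2

Write $\bar\kappa=\kappa/d<1/2$. Let $\mathcal L=\sum_mc_m\partial^m$ be the obstruction, located at $\eta_0$. The term $m=0$ is absent because $1\in V$. Partition $[0,1]^d$ into $k=h^{-d}$ cubes, where $\lambda=2n/k\to0$.

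**Perturbing the nuisance functions.** Let $\chi(x)=\exp\{-\sum_i1/(x_i(1-x_i))\}$ on $(0,1)^d$, and zero elsewhere. Every positive power of $\chi$ is smooth. On a cube with lower corner $x_S$, put $\xi(x)=(\epsilon_0h)^\kappa\chi((x-x_S)/h)$.

Take $\sigma_m$ as in (7), with $(D+1)\min_l s_l\ge2d$. For each label $\iota=(m,u)$ with $c_m\ne0$ and $u\in\operatorname{supp}\sigma_m$, define
$$\eta^\iota_l(x)=\eta_{0,l}+u_l\,\xi(x)^{s_l/(m\cdot s)}.$$
Since $m\cdot s\le\kappa$, this adds one of finitely many smooth bumps, rescaled to width $h$ and multiplied by at most $(\epsilon_0h)^{s_l}$. For small $\epsilon_0$, every assignment of labels to cubes therefore satisfies the smoothness and range constraints.

Let $\Sigma=\sum_mc_m\,\delta_m\otimes\sigma_m$, and scale $\mathcal L$ so that $\Sigma$ has total variation one. Its total mass is zero. By (7),
$$\int p_z(\eta^\iota(x))\,d\Sigma=O(k^{-2}),\qquad\int f(\eta^\iota(x))\,d\Sigma=\xi(x)\,\mathcal Lf+O(k^{-2}).$$
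For any $N$ observations in one cube, we also have
$$\Big|\int\prod_{i=1}^N\frac{p_{z_i}(\eta^\iota(x_i))}{p_{z_i}(\eta_0)}\,d\Sigma\Big|\le C^Nh^\kappa.\tag{9}$$
To see this, apply (7) for each $m$ with $y_l=(\epsilon_0h)^{\kappa s_l/(m\cdot s)}$. Then $y^m=(\epsilon_0h)^\kappa$, and the product is a function of $u\circ y$ with $C^{D+1}$ norm at most $C^N$.

**Perturbing the density.** Fix $g_-<g_1<1<g_2<g_+$, and set
$$q=e^{-\tau'}=\frac{\sqrt{g_2}-\sqrt{g_1}}{\sqrt{g_2}+\sqrt{g_1}}.$$
For $\varphi$ uniform on $[0,\pi]$ and an integer $L\ge1$, let
$$G=\tfrac14(\sqrt{g_1}+\sqrt{g_2})^2(1-2q\cos\varphi+q^2)\in[g_1,g_2],\qquad W=\epsilon_1G^{-2}e^{\lambda G}\cos L\varphi.$$
The constant $\epsilon_1>0$ is chosen so that $|W|\le1$. Orthogonality of cosines and the Poisson kernel give
$$\mathbb E[G^i\cos L\varphi]=0\quad(0\le i<L),\qquad\mathbb E[G^{-1}\cos L\varphi]=q^L/\sqrt{g_1g_2}.$$
Expanding $e^{\lambda G}$, we obtain $\mathbb E[GW]=\epsilon_1q^L/\sqrt{g_1g_2}+O((g_2\lambda)^{L+1})\asymp q^L$.

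We define two priors, indexed by $\pm$, that are independent across cubes. With a small fixed probability $\pi_0$, a cube is active. It then receives the height $G$ and the function $\eta^\iota$, where $(\varphi,\iota)$ has the probability law
$$\frac{d\varphi}\pi\,\big\{|\Sigma|(d\iota)\pm W\,\Sigma(d\iota)\big\}.$$
The marginal law of $\varphi$ is uniform under both signs. An inactive cube receives $\eta_0$ and a fixed height in $[g_1,g_2]$, chosen so that the overall mean height is one. Let $G(x)$ denote the resulting step function, and let $g=G/\int G$.

**Separation.** We have $\int G=1+O_P(k^{-1/2})$, so $Q\in\mathcal Q$ with probability tending to one. By independence across cubes, $T(Q)=\mu_\pm+O_P(k^{-1/2})$, where $\mu_\pm$ is the prior mean of $\int Gf(\eta)\,dx$. Moreover,
$$|\mu_+-\mu_-|=2\pi_0\,\mathbb E[GW]\,\Big|(\epsilon_0h)^\kappa\,\mathcal Lf\int\chi+O(k^{-2})\Big|\asymp k^{-\bar\kappa}q^L.$$

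**Indistinguishability.** Consider a Poisson process with intensity $2nG(x)p_z(\eta(x))$. It has at least $n$ points with probability tending to one. Given the parameters and their number, the points are iid from $Q$.

On one cube, take likelihoods relative to the intensity $2np_z(\eta_0)$. At a configuration of $N$ points, the likelihood is $e^{\lambda(1-G)}G^N$ times the product in (9). Both mixture likelihoods are therefore at least $C^{-N-1}$. Their difference is
$$2\pi_0\epsilon_1e^\lambda\;\mathbb E[G^{N-2}\cos L\varphi]\int\prod_{i=1}^N\frac{p_{z_i}(\eta^\iota(x_i))}{p_{z_i}(\eta_0)}\,d\Sigma.$$
This is zero for $N=0$ and for $2\le N\le L+1$. It is $O(k^{-2})$ for $N=1$, and at most $C^Nh^\kappa$ in absolute value otherwise. The reference probability of $N$ points is at most $\lambda^N$. Summing over $N$ and over the independent cubes, the squared Hellinger distance between the two mixtures is
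$$\lesssim k^{-3}+k^{1-2\bar\kappa}(C_2n/k)^{L+2},$$
where the constants do not depend on $L$.

Choose $k=ne^t$, with $1/h$ an integer, and
$$t=\sqrt{\tau'(1-2\bar\kappa)\log n/\bar\kappa}+O(1),\qquad L=\Big\lceil\frac{(1-2\bar\kappa)\log n}{t-\log C_2}\Big\rceil.$$
The Hellinger bound is then $O(k^{-3}+e^{-t})$, which tends to zero. The separation is
$$n^{-\bar\kappa}\exp\Big\{-(2+o(1))\sqrt{\tau'\bar\kappa(1-2\bar\kappa)\log n}\Big\}\gg k^{-1/2}.$$
An estimator whose risk is of smaller order along a subsequence, applied to $n$ of the points, would distinguish the two mixtures consistently. This is impossible. Taking $(g_1,g_2)$ close to $(g_-,g_+)$ makes $\tau'$ close to $\tau$ and proves the first claim.

**Known density.** Make every cube active, and set $G=W=1$. The same calculation bounds the squared Hellinger distance by a constant times $k^{-3}+n^2k^{-1-2\bar\kappa}$. This is small when $k$ is a large multiple of $n^{2/(1+2\bar\kappa)}$. The separation is of order $k^{-\bar\kappa}\gg k^{-1/2}$, which proves the second claim. ∎

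### 9.4 Proof of Theorem 6.1

Assumption 4.1 gives a left inverse for the Jacobian of $p$. Since $p$ is also one-to-one on the compact box $H$, its inverse there is Lipschitz.

Each pilot cube has of order $n^{1/4}$ expected observations. By Bernstein's inequality, all pilot frequencies are within $n^{-1/10}$ of the corresponding cube probabilities, with probability $1-O(n^{-2})$. On that event, for some $a>0$ and all large $n$,
$$\|\tilde\eta-\eta\|_\infty\le\epsilon:=n^{-a},\qquad\max_lh_{j_0}^{s_l}\le\epsilon.\tag{10}$$
We condition on a pilot satisfying (10). Because $\hat T$ is truncated, the complementary event adds $O(n^{-2})$ to the mean squared error. Fix $D\ge1/a$.

**Lemma 9.1.** For every cube $S$ of level $j\ge j_0$,
$$\Big|T_S(\nu_S)-\int f(\eta)\,d\nu_S\Big|\lesssim h_j^\kappa+n^{-1}.$$
The same bound therefore holds for $|T^{(j)}-T|$, and for $|\Phi_S(\nu_S)|$ when $\Phi_S$ is an increment.

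*Proof.* At $\nu_S$, the spectrum of $\Gamma$ lies in $[g_-,g_+]$. So the $g$-weighted projection $\mathcal P$ onto the span of $w$ is uniformly bounded in supremum norm. It reproduces polynomials, so $\|\mathcal P\eta_l-\eta_l\|_\infty\lesssim h_j^{s_l}$. We claim that
$$\|\eta_l^{(i)}-\eta_l\|_\infty\lesssim h_j^{s_l}+\epsilon^{i+1},\qquad 0\le i\le D.$$
For $i=0$ this follows from (10). If it holds for $i<D$, then
$$\eta_l^{(i+1)}=\mathcal P\{\eta_l+B_l(\eta,\eta^{(i)})+O(\epsilon^{D+1})\},$$
where $B_l$ is the bias of $\phi_l$. Every coordinate error is $O(\epsilon)$. Hence $|\eta-\eta^{(i)}|^m\lesssim h_j^{m\cdot s}+\epsilon^{i+2}$ whenever $|m|\ge2$, and (2) completes the induction. Applying (2) to $\phi$ at $\eta^{(D)}$ gives the result. ∎

**Lemma 9.2.** Fix $0<\tau'<\tau$. There are constants $r_0,C>0$ with the following property. For every $L\ge0$, there is a polynomial functional $\Phi_S^L$ of degree at most $L+C$, not depending on $Q$, such that
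$$|\Phi_S(\nu)|\le C,\qquad|\Phi_S^L(\nu)-\Phi_S(\nu)|\le Ce^{-\tau'L}|\Phi_S(\nu)|$$
for all complex measures $\nu$ within total variation distance $r_0$ of $\nu_S$.

*Proof.* Let $\Gamma_i$ range over the Gram matrices of $S$ and its children. Their inverses are bounded on a small ball around $\nu_S$, which gives the first bound. By Cramer's rule and the fixed number of iterations,
$$\Phi_S=\mathcal M\Big/\prod_i(\det\Gamma_i)^{D'},$$
where $D'$ is fixed and $\mathcal M$ is a polynomial functional of bounded degree.

Let $q=e^{-\tau}$ and $\bar g=(\sqrt{g_+}+\sqrt{g_-})^2/4$. Define $\Xi_i$, an affine function of $\nu$, by $\Gamma_i=\bar g(I-2q\Xi_i+q^2I)$. At $\nu_S$ it is real symmetric with spectrum in $[-1,1]$. Consider
$$E(\zeta)=\prod_i\big[\det\{\bar g(I-2\zeta\Xi_i+\zeta^2I)\}\big]^{-D'}.$$
For $x\in[-1,1]$, the roots of $1-2\zeta x+\zeta^2$ lie on the unit circle. So, if $r_0$ is small, $E$ is holomorphic and uniformly bounded on $|\zeta|\le e^{\tau'-\tau}<1$ throughout the ball.

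The coefficient of $\zeta^l$ in $E$ is a polynomial of degree at most $l$ in the entries of the $\Xi_i$. By Cauchy's estimate, the Taylor polynomial $E_L$ of degree $L$ satisfies $|E_L(q)-E(q)|\lesssim e^{-\tau'L}$. Since $\Phi_S=\mathcal M E(q)$ and $1/E(q)$ is bounded, we can take $\Phi_S^L=\mathcal M E_L(q)$. ∎

**Lemma 9.3.** Let $\Psi(Q)=k^{-1}\sum_S\Phi_S^L(kQ|_S)$, where $k=k_j$ and $L=O(\log n)$. The Hoeffding component of order $i$ of its unbiased U-statistic estimator has variance at most $k^{-1}(C_1ik/n)^i$. The first component is $(Q_n-Q)\Psi'$, where $\Psi'(x,z)$ is the derivative of $\Psi$ in the direction $\delta_{(x,z)}$ and $Q_n$ averages the remaining observations.

*Proof.* Let $\Psi^{(i)}$ be the mixed derivative in $i$ point-mass directions. Apply Hoeffding's decomposition to each homogeneous part of $\Psi$. The component of order $i$ is then the U-statistic of the degenerate projection of $\Psi^{(i)}/i!$. For large $n$, its variance is at most
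$$\frac{\|\Psi^{(i)}\|_{L_2(Q^i)}^2}{i!\,(n/2)^i}.$$
The derivative vanishes unless all $i$ points lie in one cube, an event of probability at most $(g_+/k)^{i-1}$. Cauchy's estimate on the polydisc of radius $r_0/i$ gives $|\Psi^{(i)}|\le Ck^{i-1}(i/r_0)^i$. The bound follows from $i!\ge(i/e)^i$. ∎

Write $\bar\kappa=\kappa/d$ and $\lambda_j=n/k_j$. By Lemmas 9.1–9.2, replacing the increment at level $j$ by its polynomial approximation adds a bias of at most
$$C(k_j^{-\bar\kappa}+n^{-1})\,e^{-\tau'L_j}.\tag{11}$$
Replacing the first term of (6) adds $O(e^{-\tau'L_{j_0}})$.

**Part (a).** Let $j_1$ be the last level with $\lambda_{j_1}\ge\lambda_*$, where $\lambda_*$ is a large constant. Take $L_j=\lceil(\bar\kappa+2)(\log\lambda_j)/\tau'\rceil$. By Lemma 9.1 and (11), the total bias is $\lesssim(\lambda_*/n)^{\bar\kappa}+n^{-1}$.

For large $\lambda_*$, we have $C_1(L_j+C)\le\lambda_j/2$ at every level. By Lemma 9.3, the components of order at least two at level $j$ have total variance $\lesssim(n\lambda_j)^{-1}$. Their standard deviations sum to $O((n\lambda_*)^{-1/2})$.

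By Lemma 9.2 and Cauchy's estimate, polynomial approximation changes the first derivative of each term of (6) by $O(e^{-\tau'L_j})$. The first derivatives therefore telescope to $(T^{(j_1)})'+O(\lambda_*^{-2})$, which is bounded. So the linear part has variance $O(1/n)$, and (a) follows.

**Part (c).** Use the same construction with $\lambda_*=\log n$. The bias and the higher components are now $o(n^{-1/2})$. For $x\in S$, the chain rule gives
$$(T^{(j_1)})'(x,z)=\tilde\phi(z;\eta^{(D)}(x))+\int\nabla\tilde\phi(z';\eta^{(D)}(x'))\cdot\dot\eta(x')\,d\nu_S(x',z'),$$
where $\dot\eta$ is the derivative of the local fit and is bounded. Differentiating $B(\eta,\eta)=0$ and using first-order orthogonality gives $\sum_zp_z(\eta)\nabla\phi(z;\eta)=0$. So the integral is $O(\epsilon)$, and the first term is $\phi(z;\eta(x))+O(\epsilon)$. Including the pilot observations in the sample average changes it by $o_P(n^{-1/2})$. This proves (c).

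**Part (b).** Put $\ell=\log n$ and $t_j=\log(k_j/n)$, and fix a small $\delta>0$. Let $j_1$ be the first level with $t_{j_1}\ge\ell^{3/4}$. Then $|T^{(j_1)}-T|\lesssim n^{-\bar\kappa}e^{-\bar\kappa\ell^{3/4}}$, which is negligible.

If $\lambda_j>\ell^2$, which includes the first term of (6), take $L_j=\lceil\ell/\tau'\rceil$. The bias and the variance of that term are both $O(1/n)$. At the other levels, take
$$L_j=\Big\lfloor\frac{(1-2\bar\kappa-\delta)\,\ell}{\max(t_j,\delta\sqrt\ell)}\Big\rfloor=O(\sqrt\ell).$$
Here $|t_j|=o(\ell)$ and $L_j\log L_j=o(\ell)$. So Lemma 9.3 bounds the variance by
$$n^{-1+o(1)}e^{L_j\max(t_j,0)}\le n^{-2\bar\kappa-\delta+o(1)}.$$

By (11), the bias is $\lesssim n^{-\bar\kappa}e^{-\bar\kappa t_j-\tau'L_j}+n^{-1}$. If $t_j\ge\delta\sqrt\ell$, the inequality of arithmetic and geometric means gives
$$\bar\kappa t_j+\tau'L_j\ge2\sqrt{\tau'\bar\kappa(1-2\bar\kappa-\delta)\,\ell}-\tau'.$$
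If $-2\log\ell\le t_j<\delta\sqrt\ell$, then $L_j\ge(1-2\bar\kappa-\delta)\sqrt\ell/\delta-1$. The same inequality then holds for small $\delta$ and large $n$.

There are $O(\ell)$ levels. Summing their biases and standard deviations, with $\delta$ small and $\tau'$ close to $\tau$, proves (b). ∎

### 9.5 Proof of Corollary 5.2

*Upper bound.* Let $\bar e=\operatorname{expit}(\bar b)$ and $\bar\mu=\operatorname{expit}(\bar b')$. The functions $(1-Y)(A-\bar e)$ and $(1-A)(Y-\bar\mu)$ satisfy (3) for $b$ and $b'$.

For $\theta$, we use the doubly robust function $U=(A-\bar e)(Y-\bar\mu)e^{-\bar\theta AY}$ (Chen, 2007; Tchetgen Tchetgen et al., 2010). Its mean is
$$\frac{(1-\bar e)(1-\bar\mu)}{\mathcal N(\eta)}\Big\{(e^b-e^{\bar b})(e^{b'}-e^{\bar b'})+e^{b+b'}(e^{\theta-\bar\theta}-1)\Big\}.$$
Rescale $U$ so that this mean has derivative one in $\theta$ at $\eta=\bar\eta$. Take $\bar\theta+U$ as the score for $\theta$, and
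$$\bar\theta\,\mathbb I\{Y=y\}+\{p_{0,y}(\bar\eta)+p_{1,y}(\bar\eta)\}\,U$$
as the score for $f_y$.

Both biases vanish to first order, and both vanish identically when only $b$ or only $b'$ is perturbed. Their Taylor monomials therefore have weight at least
$$\min(\alpha+\alpha',\ \beta+\alpha,\ \beta+\alpha',\ 2\beta)=\kappa.$$
Since $\beta\le\alpha+\alpha'$, we have $\kappa\ge\beta$, so Assumption 4.1 holds. Apply Theorem 6.1 to $f_0$ and $f_1$. Divide by the sample proportions of $Y=y$, truncated below at $\min_H(p_{0,y}+p_{1,y})$, and substitute in (1).

*Lower bound.* The sufficient statistic is $(u,a,y)$ with $u=ay$. The four polynomials
$$u-ay,\qquad u(a-1),\qquad u(y-1),\qquad u(u-1)$$
vanish on its range, and their weights are the four numbers in the minimum above. For each of them,
$$\Lambda(\partial)(\mathcal N\theta)=\sum_{a,y}\partial_u\Lambda(ay,a,y)\,e^{\theta ay+ba+b'y}\not\equiv0.$$
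So $f=\theta$ has an obstruction of weight $\kappa$.

Estimates of $\log\gamma$ at $\underline\rho$ and $\overline\rho$ give estimates of $\psi_0$ and $\psi_1$ with comparable error. Together with the sample proportions, these estimate $\mathbb E_Q[\theta(X)]$ with an additional error of $O(n^{-1/2})$. Theorem 5.2 therefore gives the lower bound when $\kappa<d/2$. When $\kappa\ge d/2$, the two-point argument with constant $\theta$ applies. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

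Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63.

Cornfield, J. (1951). A method of estimating comparative rates from clinical data. *Journal of the National Cancer Institute* 11.

Coston, A. and Kennedy, E. H. (2022). The role of the geometric mean in case-control studies. arXiv:2207.09016.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Jun, S. J. and Lee, S. (2023). Average adjusted association: efficient estimation with high dimensional confounders. arXiv:2205.14048.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

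Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22.

Park (2026). Work on the expected conditional covariance under a rough design density, as described in arXiv:2612.45279.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.

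Ury, H. K. (1975). Efficiency of case-control studies with multiple controls per case. *Biometrics* 31.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
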